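# Strategic Labels Debias RLHF: Equilibrium Alignment under Symmetric Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-entropy reward learning misses the population-average utility when users differ, even if their tastes are symmetric about the mean. That conclusion assumes honest answers. We ask what the same estimator learns when each user picks the label that steers the final policy in her own favor. If tastes are symmetric and fine-tuning depends smoothly on the direction of the reward alone, manipulation removes the bias: every sequence of Bayes–Nash equilibria converges to the utilitarian policy. This holds for elliptical comparison data with any positive label noise, and for general data with enough label noise. The angular error has exact order $n^{-1/6}$, with an explicit Gaussian limit. The result covers instances where no estimator can recover the utilitarian policy from honest labels. With self-interested users arriving online, the smoothed Sign estimator attains the rate $n^{-1/2}$.

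## 1 Introduction

A platform shows each of $n$ users a pair of completions, fits a reward model to their choices, and fine-tunes a policy against it. Users have different utility vectors $\beta$. The platform wants the policy that is best for their mean $\bar\beta$.

Aouad, El Gadarri and Farias [1] show that the usual cross-entropy fit, which they call the *RLHF estimator*, aims at the wrong target. On Gaussian data it computes a weighted mean of $\beta$ that discounts users with strong views. The bias persists when $\beta$ is symmetric about $\bar\beta$. Under that symmetry their *Sign estimator*, which minimizes 0-1 loss, recovers the direction of $\bar\beta$ at rate $n^{-1/3}$.

**The Problem:** A user whom the estimator discounts has a reason to answer differently. Suppose that everyone labels so as to maximize her own utility from the final policy. Whose preferences does the RLHF estimator then learn?

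### 1.1 This paper

**Consistency in Every Equilibrium:** It learns the direction of $\bar\beta$ (Theorem 1). We keep the loss, use no payments or user identities, and impose no equilibrium selection.

**Recovery Beyond Honest Data:** For general utilities on a finite set, honest comparisons reveal the ranking induced by the mean utility but not its relative gaps (Proposition 1). Equilibrium labels reveal the gaps up to a common scale, and hence the utilitarian policy (Corollary 1).

**Exact Rates:** The fitted reward shrinks like $n^{-1/3}$, and its direction is asymptotically normal at scale $n^{-1/6}$ (Theorem 2). We also find the exact order of the error when a small fraction of users is honest (Theorem 3).

**An Online Parametric Rate:** If each user is served the model that her label produces, one pass of gradient descent on the smoothed sign loss has angular error $O(n^{-1/2})$, from any starting point and without annealing (Theorem 4).

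### 1.2 Related literature

Work on strategic feedback has mostly tried to prevent manipulation. Siththaranjan et al. [2] connect RLHF to the Borda count and note its incentives to misreport. Kleine Buening et al. [3] show that one strategic labeler can ruin some RLHF methods, and that strategyproof methods have poor worst-case welfare. Their positive result uses a median of per-labeler estimates, with many labels per labeler. Wojtowicz et al. [4] contrast RLHF with utilitarian efficiency and identify a channel for manipulating it. The paper [5] solves the Bayesian game for averaging scalar reports, where manipulation costs a constant factor. We know of no earlier determination of what the cross-entropy estimator learns in large-sample equilibrium.

The closest ideas come from voting. Symmetry has long been known to make majorities side with the center [6, 7]. Strategic reporting turns a scalar average into a median-type rule [8]. Normalized-gradient and local voting schemes let voters push a proposal by a bounded amount [9, 10, 11], and their fixed points are generalized medians. Those schemes explicitly solicit changes to a current proposal. Our main theorem concerns a one-shot game with no proposal, where sampling noise determines the equilibrium. Quadratic voting is also asymptotically efficient in equilibrium, but uses payments [12].

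Our online result is closer to known methods. It adapts local voting [11] and dueling gradient descent [13], and it uses symmetric noise much as analyses of signSGD do [14].

## 2 Problem set-up

**Utility Model:** As in [1], $u(x;\beta)=\langle\phi(x),\beta\rangle$ with $\beta\in\mathbb R^d$ and $d\ge2$. Let $\bar\beta=\mathbb E\beta\neq0$, $\bar\mu=\bar\beta/|\bar\beta|$ and $\epsilon=\beta-\bar\beta$. We write $\alpha(\cdot,\cdot)$ for the angle between vectors.

**Assumption 1.** *The vectors $\epsilon$ and $-\epsilon$ have the same law. For $v\ne0$, the variable $v^\top\epsilon$ has a density $f_v(t)$ that is jointly continuous in $(v,t)$, with $f_v(0)>0$.*

Any integrable symmetric vector plus an independent nondegenerate centered Gaussian qualifies.

**Data:** A pair is represented by $X=\phi(X_1)-\phi(X_2)$. Independent copies $x_1,\dots,x_n$ are drawn and made public. User $i$, whose $\beta_i$ is drawn independently, submits a label in $\{\pm1\}$ for $x_i$. With probability $\tau$ the recorded label $Y_i$ is the submitted one, and otherwise it is a fair coin. This noise may be carelessness, or randomized response added by the platform. We take $0<\tau<1$, except that Theorem 4 also allows $\tau=1$.

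**Assumption 2.** *(a) $X$ is sub-Gaussian and $\Sigma=\mathbb EXX^\top\succ0$. (b) $\mathbb E\,\mathrm{dist}(X,L)^{-3/2}$ is bounded over lines $L$ through the origin in a neighborhood of $L_0=\mathbb R\Sigma\bar\mu$.*

Part (b) holds for nondegenerate Gaussian $X$ when $d\ge3$. It also holds for finitely supported $X$ with no atom on $L_0$. We call $X$ *elliptical* if the law of $\Sigma^{-1/2}X$ is orthogonally invariant.

**Learning Task:** A reward $\theta\ne0$ yields a policy $\pi_\theta$ with mean features $M(\theta)=\mathbb E_{\pi_\theta}\phi$. User $\beta$ receives $\beta^\top M(\theta)$, and welfare is $W(\theta)=\bar\beta^\top M(\theta)$.

**Assumption 3.** *$M=\nabla h$, where $h$ is convex, positively 1-homogeneous and $C^4$ away from $0$, and $\nabla^2h(\theta)$ has rank $d-1$ for all $\theta\neq0$.*

This holds when fine-tuning maximizes reward within a KL budget that always binds (Appendix A). The best direction is then $\bar\mu$, and $\mathrm{Reg}(\theta)=W(\bar\mu)-W(\theta)\asymp\alpha(\theta,\bar\mu)^2$.

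### 2.1 The RLHF Estimator with Honest Labels

With $\sigma$ the logistic function, the RLHF estimator is
$$\hat\beta_n=\arg\min_\theta\ -\sum_i\log\sigma(Y_ix_i^\top\theta),\qquad \hat\mu_n=\hat\beta_n/|\hat\beta_n|.$$
If there is no unique nonzero minimizer, it returns a fixed unit vector.

An honest label on $x$ has mean $\mathrm{ch}(x)=\mathbb E[2\sigma(x^\top\beta)-1]$. By [1, Proposition 2], $\mathrm{ch}(x)$ has the sign of $x^\top\bar\beta$. For elliptical $X$, honest labels give the limiting direction of $\Sigma^{-1}z_0$, where $z_0=\mathbb E[\mathrm{ch}(X)X]$. The estimator is therefore biased exactly when $z_0\notin L_0$. This can happen under our assumptions: embed the example of [1, Appendix D.2] in $\mathbb R^3$ and add a small Gaussian to $\beta$.

### 2.2 What Honest Labels Cannot Reveal

General utilities on $\{o,1,\dots,d\}$ correspond to $\phi(o)=0$ and $\phi(j)=e_j$. Here no change of loss can help.

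**Proposition 1.** *Let $\beta\sim\mathcal N(\bar\beta,\Omega)$ with $\Omega\succ0$, and let $0,\bar\beta_1,\dots,\bar\beta_d$ be distinct. For every $\bar\beta'$ near $\bar\beta$, some nondegenerate $\mathcal N(\bar\beta',\Omega')$ gives the same honest choice probability on every pair.*

The proof is in Appendix B. Thus no estimator recovers $\bar\mu$ for all these populations from one honest comparison per user.

## 3 The Labeling Game

User $i$ knows $\beta_i$, the pairs and the law of $\beta$. She chooses her label to maximize $\mathbb E[\beta_i^\top M(\hat\beta_n)\mid\beta_i]$. By *equilibrium* we mean any Bayes–Nash equilibrium, possibly mixed or asymmetric. The recorded labels are independent. Define
$$a_i=\mathbb EY_i,\qquad D_i=\mathbb E[M(\hat\beta_n)\mid Y_i=1]-\mathbb E[M(\hat\beta_n)\mid Y_i=-1].$$
The sign identity of [1] now applies to the policy change $D_i$ in place of the pair $x_i$.

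**Proposition 2.** *Under Assumptions 1 and 3, an equilibrium exists. In every equilibrium,*
$$a_i=\tau\,q(D_i)\,\bar\beta^\top D_i\quad\text{whenever }D_i\ne0,\tag{1}$$
*where $q(v)=2\int_0^1f_v(t\bar\beta^\top v)\,dt$ is continuous, positive and homogeneous of degree $-1$. In particular $q(v)\asymp1/|v|$.*

*Proof.* Submitting $+1$ instead of $-1$ gains $\tau\beta_i^\top D_i$. By symmetry,
$$\mathbb E\,\mathrm{sign}(\beta^\top v)=2\int_0^{\bar\beta^\top v}f_v(t)\,dt=q(v)\bar\beta^\top v,$$
which gives (1). The properties of $q$ follow from Assumption 1. If $D_i=0$, every $a_i\in[-\tau,\tau]$ arises from a best response. Since $D_i$ is a polynomial in $(a_j)_{j\neq i}$, the best-response correspondence on $[-\tau,\tau]^n$ has a closed graph and convex values. Kakutani's theorem gives an equilibrium. ∎

### 3.1 Consistency for Linear Utilities

**Theorem 1.** *Under Assumptions 1–3 there is a constant $\tau_0\in(0,1]$, depending on the instance, with $\tau_0=1$ for elliptical $X$, such that the following holds. For every $\tau<\tau_0$, almost every sequence of pairs, and every sequence of equilibria, $\hat\mu_n\to\bar\mu$ in probability.*

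This is contained in Theorem 2 below. To see the idea, note that $\partial\,\mathbb EW(\hat\beta_n)/\partial a_i=\bar\beta^\top D_i/2$. By (1), scaling all the $a_i$ up would raise welfare at a rate that is a weighted sum of squares of these derivatives. But scaling them barely changes the fitted direction. So the derivatives must be small, and the fitted direction must be near a critical point of $W$, namely $\pm\bar\mu$. A second-order calculation excludes $-\bar\mu$.

### 3.2 Cardinal Recovery for General Utilities

**Corollary 1.** *In the setting of Section 2.2, draw pairs of distinct alternatives uniformly, and suppose Assumptions 1 and 3 hold. If $\bar\beta$ lies outside finitely many lines and $\tau<\tau_0$, every sequence of equilibria recovers the mean utility function up to a positive factor.*

*Proof.* The design is finite and spans $\mathbb R^d$. Assumption 2 holds unless $\Sigma\bar\beta$ is parallel to one of its atoms. Apply Theorem 1. ∎

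Strategic labels thus distinguish populations whose honest labels are identically distributed.

## 4 Rates of Convergence

**Theorem (Informal).** *All equilibria have the same limit law, with angular error of order $n^{-1/6}$ and welfare loss of order $n^{-1/3}$.*

For the formal statement, put $P=I-\bar\mu\bar\mu^\top$, $B=\nabla^2h(\bar\mu)$, and
$$J_0=\mathbb E\big[2f_{B\Sigma^{-1}X}(0)\,XX^\top\big],\qquad c_*^3=\frac{\tau\,|\bar\beta|\,\mathrm{tr}(B\Sigma^{-1})}{\bar\mu^\top\Sigma J_0^{-1}\Sigma\bar\mu}.$$

**Theorem 2.** *Under the conditions of Theorem 1, for almost every sequence of pairs and every sequence of equilibria,*
$$n^{1/3}\hat\beta_n\to2c_*\bar\mu\ \text{ in probability},\qquad n^{1/6}(\hat\mu_n-\bar\mu)\Rightarrow\mathcal N\big(0,\,c_*^{-2}P\Sigma^{-1}P\big),$$
$$n^{1/3}\,\mathbb E\,\mathrm{Reg}(\hat\beta_n)\to\frac{|\bar\beta|\,\mathrm{tr}(B\Sigma^{-1})}{2c_*^2}.$$

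The proof is in Appendix C. Informally, users spend almost all their influence on the ways they differ from the mean, and these efforts cancel. They support the common direction only because a stronger signal reduces noise in the policy. If the signal has size $m$, this motive has relative weight $1/(nm^2)$. Equilibrium balances $m\asymp1/(nm^2)$, which leaves angular noise $1/(m\sqrt n)\asymp n^{-1/6}$.

Honest users add signal, but they also bring back the bias.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $X$ is elliptical, and each user is independently honest with probability $\eta_n\to0$. For almost every sequence of pairs and every sequence of equilibria,*
$$\mathbb E\,\alpha(\hat\mu_n,\bar\mu)^2=O\Big(\eta_n^2+\min\Big\{n^{-1/3},\frac1{n\eta_n^2}\Big\}\Big).$$
*This order is exact whenever the estimator is biased under honest labels.*

In that case the best vanishing honest fraction is of order $n^{-1/4}$. The proof is in Appendix D.

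**Online implementation.** The implementation in [1] replaces $\mathrm{sign}(t)$ by $2\sigma(\lambda t)-1$. A gradient step for this loss on the unit sphere is
$$\theta_{t+1}=\frac{\theta_t+\gamma_tY_t\xi_t}{|\theta_t+\gamma_tY_t\xi_t|},\qquad \xi_t=\sigma'(\lambda X_t^\top\theta_t)(I-\theta_t\theta_t^\top)X_t .$$
Suppose user $t$ labels a fresh pair $X_t$, is served $\pi_{\theta_{t+1}}$, and leaves. Her dominant strategy is to choose the update she prefers. This requires no knowledge of the population.

**Theorem 4.** *Suppose Assumptions 1, 2(a) and 3 hold, and fix $\lambda>0$ and $\tau\in(0,1]$. Take $\gamma_t=b/(t+t_0)$, with $b$ and then $t_0$ sufficiently large. Then there is $C$ such that $\mathbb E\,\alpha(\theta_n,\bar\mu)^2\le C/n$ for every unit $\theta_0$ and every $n\geq1$.*

The proof is in Appendix E. Each step costs $O(d)$ operations. The bound improves on the cube-root rate obtained for honest labels in [1], and it covers the instances of Proposition 1.

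**Limitations.** The one-shot rate $n^{-1/6}$ is slower than that of the Sign estimator on honest data, where the latter applies. Our rates are for fixed $d$. We do not analyze asymmetric tastes, a fixed KL penalty in place of a budget, or one-shot equilibria of the exact 0-1 estimator. For non-elliptical data, the one-shot results make no claim when $\tau\geq\tau_0$.

## Appendix A. Background

**KL budgets.** Let $\phi$ be bounded and set $h(\theta)=\max\{\theta^\top\mathbb E_\pi\phi:\mathrm{KL}(\pi\|\pi^{\rm ref})\le\kappa\}$, where $\kappa>0$. Suppose that under $\pi^{\rm ref}$, the probability that $\phi$ lies in any given affine hyperplane is less than $e^{-\kappa}$.

The tilt $\pi\propto\pi^{\rm ref}e^{t\theta^\top\phi}$ has feature covariance $S\succ0$. Its divergence has $t$-derivative $t\theta^\top S\theta>0$ and eventually exceeds $\kappa$. The optimizer is the tilt with divergence $\kappa$. Implicit differentiation gives
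$$\nabla^2h(\theta)=t\Big(S-\frac{S\theta\theta^\top S}{\theta^\top S\theta}\Big),$$
so Assumption 3 holds. Any $\kappa$ works if $\phi$ has a density. In Section 2.2 the condition is $e^{-\kappa}>1-\min_x\pi^{\rm ref}(x)$.

**The welfare function.** We have $\nabla W(\theta)=\nabla^2h(\theta)\bar\beta$ and $\ker\nabla^2h(\theta)=\mathbb R\theta$. Also $\nabla^2h$ is homogeneous of degree $-1$. By compactness and Euler's identity, for unit $\theta$ and $s=\pm1$,
$$|\nabla W(\theta)|\asymp\sin\alpha(\theta,\bar\mu),\qquad \nabla^2W(s\bar\mu)=-s|\bar\beta|\,\nabla^2h(s\bar\mu).\tag{2}$$
So the only critical points on the sphere are a nondegenerate maximum at $\bar\mu$ and a nondegenerate minimum at $-\bar\mu$. Hence
$$\mathrm{Reg}(\theta)\asymp|\theta-\bar\mu|^2,\qquad W(\theta)-W(-\bar\mu)\asymp|\theta+\bar\mu|^2.\tag{3}$$

## Appendix B. Proof of Proposition 1

A pair whose utility difference has mean $t$ and variance $v$ has choice probability $p(t,v)=\int\sigma(y)\varphi_v(y-t)\,dy$, where $\varphi_v$ is the $\mathcal N(0,v)$ density. For $t\ne0$,
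$$\partial_vp=\tfrac12\int_0^\infty\sigma''(y)\,[\varphi_v(y-t)-\varphi_v(y+t)]\,dy\ne0,$$
because the integrand has constant sign. So a small change in $t$ can be offset by a small change in $v$, separately for each pair. The pair variances are $\Omega_{jj}$ and $\Omega_{jj}+\Omega_{kk}-2\Omega_{jk}$. They form linear coordinates on symmetric matrices, so the adjusted variances come from some $\Omega'\succ0$ near $\Omega$. ∎

## Appendix C. Proof of Theorem 2

We first linearize each user's influence, then show that the aggregate signal vanishes, and finally solve for its size. Throughout, $n$ is large, and the constants $c,C$ do not depend on $n$ or the equilibrium. The claimed limits are fixed, so we may pass to subsequences freely.

Let $R=\log n$ and $U_\omega=\{x:\mathrm{dist}(x,L_0)<\omega\text{ or }|x|>1/\omega\}$. We fix a sequence of pairs with the following properties, which hold almost surely.

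- The empirical law converges weakly to that of $X$, with all moments.
- Eventually $\max_{i\le n}|x_i|\le R$, and $\frac1n\sum_i|x_i^\top\theta|\ge c_0|\theta|$ for all $\theta$.
- Uniformly over all functions $\psi(x)=|x|\min\{1,(t|x|+\delta)/\mathrm{dist}(x,L)\}\mathbf 1_{U_\omega}(x)$, with $t\ge0$, $\delta,\omega>0$ and $L$ a line,
$$\tfrac1n\textstyle\sum_i\psi(x_i)\le\mathbb E\psi(X)+CR^{3/2}n^{-1/2}.\tag{4}$$

For (4), the superlevel sets of these functions are semialgebraic of bounded complexity, so they form a VC class. The VC inequality and Borel–Cantelli bound their empirical deviations by $C\sqrt{R/n}$. Integrate over levels in $[0,R]$.

### C.1 The fitting map and individual influence

Put $Z=\frac1n\sum_iY_ix_i$, $z=\mathbb EZ$ and $\Delta=Z-z$. The estimator minimizes $F_n(\theta)-Z^\top\theta$, where $F_n(\theta)=\frac2n\sum_i\log\cosh(x_i^\top\theta/2)$. Write
$$\hat\beta_n=T_n(Z),\qquad G_n=M\circ T_n,\qquad w_n=\bar\beta^\top G_n.$$
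The maps $G_n$ are uniformly bounded. The gradients $\nabla F_n$ converge locally uniformly, with derivatives, to $\Lambda(\theta)=\mathbb E[\tanh(X^\top\theta/2)X]$. Its Jacobian $H(\theta)$ is positive definite, with $H(0)=\Sigma/2$.

Let $\bar\tau=\max(\tau,\frac12)$ and $\rho=(1-\bar\tau)c_0/2$. Let $\mathcal D_n$ be the $\rho$-neighborhood of the convex symmetric set $\{\frac1n\sum_it_ix_i:|t_i|\le\bar\tau\}$, which contains $z$.

**Lemma 1.** *For nonzero $y\in\mathcal D_n$, with constants uniform in $\tau\le\frac12$:*

1. *$|T_n(y)|\asymp|y|$, and $\|\nabla^jG_n(y)\|\le C|y|^{-j}$ for $j=1,2,3$.*
2. *$|\nabla G_n(y)y|\le C|y|^2$.*
3. *$|y|\,|\nabla w_n(y)|\asymp\sin\alpha(T_n(y),\bar\mu)$.*

*Moreover, if $t_n\to0^+$, then $T_n(t_n\,\cdot)/t_n\to2\Sigma^{-1}(\cdot)$ and $G_n(t_n\,\cdot)\to G_0:=M(\Sigma^{-1}\cdot)$, locally in $C^2$ away from $0$.*

*Proof.* For $y\in\mathcal D_n$ we have $F_n(\theta)-y^\top\theta\ge\rho|\theta|-2\log2$. So the minimizer lies in a fixed ball, on which $\nabla^2F_n\succeq cI$. Hence $T_n$ agrees on $\mathcal D_n\setminus\{0\}$ with the smooth odd map $(\nabla F_n)^{-1}$. This map has uniformly bounded derivatives of each order and a uniformly invertible Jacobian.

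Oddness gives $T_n(y)=\nabla^2F_n(0)^{-1}y+O(|y|^3)$ and $\nabla T_n(y)y-T_n(y)=O(|y|^3)$. The claims now follow from the chain rule, the identity $\nabla M(\theta)\theta=0$, the bounds $\|\nabla^jM(\theta)\|\le C|\theta|^{-j}$, and (2). ∎

Next we record concentration and anti-concentration bounds:
$$\mathbb P(|\Delta|>t)\le Ce^{-cnt^2}\quad(t>0),\qquad \mathbb P(|Z|\le t)\le Cnt^2\quad(t\ge R/n).\tag{5}$$
The first is Hoeffding's inequality. For the second, Esseen's inequality [15] states that any planar random vector $S$ satisfies
$$\mathbb P(|S|\le u)\le Cu^2\int_{|\zeta|\le1/u}|\mathbb Ee^{\mathrm i\zeta^\top S}|\,d\zeta.$$
Apply it to the first two coordinates of $nZ$, with $u=nt\ge R$. The squared modulus of the characteristic function is $\prod_i[1-(1-a_i^2)\sin^2(\zeta^\top x_i)]\le e^{-cn|\zeta|^2}$, since $|a_i|\le\tau<1$ and $|\zeta^\top x_i|\le1$. This proves (5).

Define
$$\ell=\max(|z|,n^{-1/2}),\qquad r=\sqrt n\,\ell,$$
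$$\mathcal E=\{|Z|\ge4R/n,\ |\Delta|\le\rho/2\},\qquad \mathcal F=\{|\Delta|\le\ell/2\},$$
$$A_n=\ell\,\mathbb E[\nabla G_n(Z);\mathcal E],\qquad g_n=A_n^\top\bar\beta.$$
From (5) and then Hölder's inequality,
$$\mathbb E[(\sqrt n|Z|)^{-3/2};\mathcal E]\le C,\qquad \mathbb E[\ell/|Z|;\mathcal E\setminus\mathcal F]\le Cre^{-cr^2}.\tag{6}$$
Thus $A_n$ is bounded. If $r=1$, use the first estimate. Otherwise use the second, together with $|Z|\ge\ell/2$ on $\mathcal F$. If $r\to\infty$, Lemma 1 also gives
$$A_n=|z|\nabla G_n(z)+o(1).\tag{7}$$

**Lemma 2.** *The vectors $v_i=\frac{n\ell}2D_i$ satisfy $|v_i-A_nx_i|\le\delta_n:=CR^4n^{-1/2}$ for all $i$.*

*Proof.* Let $Z^\pm$ be $Z$ with $Y_i$ set to $\pm1$. Then $D_i=\mathbb E[G_n(Z^+)-G_n(Z^-)]$ and $Z^+-Z^-=2x_i/n$. On $\mathcal E$, the segment joining $Z^\pm$ lies in $\mathcal D_n$ at distance at least $|Z|/2$ from $0$. Use Taylor's theorem on $\mathcal E$ and boundedness of $G_n$ elsewhere:
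$$\Big|D_i-\frac2{n\ell}A_nx_i\Big|\le C\,\mathbb E\min\Big\{1,\frac{R^2}{n^2|Z|^2}\Big\}+Ce^{-cn}.$$
Fix a large $C_1$. If $r^2\le C_1R$, integrating the second bound in (5) shows that the expectation is at most $CR^3/n$. Otherwise the first bound shows that it is at most $CR^2/(n\ell)^2+Cn^{-2}$. Multiply by $n\ell/2$ in each case. ∎

By homogeneity, (1) holds with $v_i$ in place of $D_i$.

### C.2 The aggregate signal vanishes

Let $k=|\Sigma\bar\mu|$ and $\nu=\Sigma\bar\mu/k$.

**Lemma 3.** *Suppose $X$ is elliptical or $\tau$ is sufficiently small. Along a subsequence, for some $s\in\{\pm1\}$,*
$$r\to\infty,\qquad z\to0,\qquad z/|z|\to s\nu,\qquad A_n\to A=k\nabla^2h(s\bar\mu)\Sigma^{-1},\qquad n\,\mathrm{Cov}(Z)\to\Sigma.$$

*Proof.* Pass to a subsequence along which $A_n\to A$, $z\to z_\infty$, $r$ converges in $[1,\infty]$, and the empirical law of $(x_i,a_i)$ converges to the law of some $(X,\mathsf a)$. Put $g=A^\top\bar\beta$. Then $z_\infty=\mathbb E[\mathsf aX]$.

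By (1) and Lemma 2, $\mathsf a=\tau q(AX)g^\top X$ on $\{AX\ne0\}$. On the complement, $g^\top X=0$. Therefore
$$g^\top z_\infty=\tau\,\mathbb E[q(AX)(g^\top X)^2;AX\ne0]\ge c\tau|g|^2,\tag{8}$$
using $q(AX)\ge c/|X|$ and $\Sigma\succ0$.

*Step 1: $r\to\infty$.* Otherwise $z_\infty=0$, and (8) gives $g=0$. By Lindeberg's theorem and $|a_i|\le\tau<1$, a subsequence of $Z/\ell$ converges in law to a nondegenerate Gaussian vector $N$. Lemma 1 and the uniform integrability supplied by (6) give
$$A=\mathbb E[\nabla^2h(\Sigma^{-1}N)]\,\Sigma^{-1}.$$
The expectation is positive definite, since $\Sigma^{-1}N$ almost surely avoids any given line. So $A$ is invertible, contradicting $g=0$.

*Step 2: $z_\infty=0$.* Suppose not, and pass to a limit $\theta\neq0$ of $T_n(z)$. Then $\Lambda(\theta)=z_\infty$, and (7) gives
$$A=|z_\infty|\nabla^2h(\theta)H(\theta)^{-1},\qquad L:=\ker A=\mathbb RH(\theta)\theta,\qquad |Ax|\ge c\,\mathrm{dist}(x,L).$$

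If $X$ is elliptical, then $\Lambda(t\theta)\in\mathbb R\Sigma\theta$ for all $t$. Both $z_\infty$ and $H(\theta)\theta$ lie on this line, so $Az_\infty=0$. Now (8) gives $g=0$, which forces $\theta\in\mathbb R\bar\mu$ and $L=L_0$. Since $\mathbb P(X\in L_0)=0$, we get $\mathsf a=0$ almost surely, a contradiction.

For general $X$, take $\tau\le\frac12$, so that the constants below do not depend on $\tau$. By (7), (8) and Lemma 1(2),
$$c\tau|g|^2\le C|z_\infty|^3.\tag{9}$$
Since $|z_\infty|\le C\tau$, we have $|g|\le C\tau$ and $|\theta|\le C\tau$. By Lemma 1(3), $L$ is within angle $C\tau$ of $L_0$. For small $\tau$, Assumption 2(b) then gives $\mathbb P(X\in L)=0$ and, with Hölder's inequality,
$$|z_\infty|\le C\tau|g|\,\mathbb E\big[|X|^2/\mathrm{dist}(X,L)\big]\le C\tau|g|.$$
Substituting in (9) gives $|g|^2\le C\tau^2|g|^3\le C\tau^3|g|^2$. For $\tau$ below some $\tau_0$, this forces $g=0$ and then $z_\infty=0$, again a contradiction.

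*Step 3: the direction.* Now (8) gives $g=0$. If $z/|z|\to y$, then (7) and Lemma 1 give $A=\nabla^2h(\Sigma^{-1}y)\Sigma^{-1}$. So $g=0$ forces $y=\pm\nu$. Then $\ker A=L_0$ and $\mathsf a=0$ almost surely. Hence $n\,\mathrm{Cov}(Z)=\frac1n\sum_i(1-a_i^2)x_ix_i^\top\to\Sigma$. ∎

### C.3 Two expansions

We work along the subsequence of Lemma 3. Let $J=\mathbb E[q(AX)XX^\top]$, which is finite and positive definite by Assumption 2.

**Lemma 4.** $z=\tau Jg_n+o(|g_n|+n^{-1/3})$.

*Proof.* Fix $\omega$ such that $\mathbb P(X\in\partial U_\omega)=0$. For $x_i\notin U_\omega$, (1) and Lemma 2 give, uniformly,
$$a_i=\tau\,(q(Ax_i)+o(1))\,(g_n^\top x_i+O(\delta_n)).$$
These indices contribute $\tau\,\mathbb E[q(AX)XX^\top;X\notin U_\omega]\,g_n+o(|g_n|)+O_\omega(\delta_n)$ to $z$.

For the other indices, let $L_n$ be the least right singular direction of $A_n$. Then $L_n\to L_0$ and $|A_nx|\ge c\,\mathrm{dist}(x,L_n)$. We claim that
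$$|a_i|\le C\min\Big\{1,\frac{|g_n||x_i|+\delta_n}{\mathrm{dist}(x_i,L_n)}\Big\}.$$
This is trivial if $c\,\mathrm{dist}(x_i,L_n)\le2\delta_n$. Otherwise $|v_i|\ge\frac c2\mathrm{dist}(x_i,L_n)$, and (1) applies.

By (4), Hölder's inequality and Assumption 2(b), the contribution of these indices has norm at most
$$C(|g_n|+\delta_n)\,\mathbb E[(1+|X|)^6;X\in U_\omega]^{1/3}+CR^{3/2}n^{-1/2}.$$
Since $\delta_n=o(n^{-1/3})$, the lemma follows on letting $n\to\infty$ and then $\omega\to0$. ∎

**Lemma 5.** *With $K_s=|\bar\beta|k^2\,\mathrm{tr}(\nabla^2h(s\bar\mu)\Sigma^{-1})>0$,*
$$g_n=|z|\nabla w_n(z)+O(r^{-2}),\qquad \frac{z^\top g_n}{|z|}=\frac{sK_s+o(1)}{r^2}+O(|z|^2).$$

*Proof.* Now $\ell=|z|$ and $\mathcal F\subset\mathcal E$. By (6),
$$g_n=|z|\,\mathbb E[\nabla w_n(Z);\mathcal F]+O(re^{-cr^2}).$$
On $\mathcal F$, Lemma 1 gives
$$\nabla w_n(Z)=\nabla w_n(z)+\nabla^2w_n(z)\Delta+O(|\Delta|^2/|z|^3).$$
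We have $\mathbb E\Delta=0$. By (5), $\mathbb E|\Delta|^j\le Cn^{-j/2}$ and $\mathbb E[|\Delta|^j;\mathcal F^c]\le Cn^{-j/2}e^{-cr^2}$ for $j\le3$. The first claim follows.

For the second, write $z^\top\nabla w_n(Z)=Z^\top\nabla w_n(Z)-\Delta^\top\nabla w_n(Z)$. On $\mathcal F$, the first term is $O(|z|^2)$ by Lemma 1(2). Expanding the other term as above gives
$$\frac{z^\top g_n}{|z|}=-\mathrm{tr}\big(\mathrm{Cov}(Z)\nabla^2w_n(z)\big)+O(r^{-3}+|z|^2).$$
Finally $n\,\mathrm{Cov}(Z)\to\Sigma$, and by Lemma 1 and (2),
$$|z|^2\nabla^2w_n(z)\to-s|\bar\beta|k^2\,\Sigma^{-1}\nabla^2h(s\bar\mu)\Sigma^{-1}.\qquad∎$$

### C.4 Conclusion

Lemma 4 gives $g_n=\tau^{-1}J^{-1}z+o(|z|+n^{-1/3})$. Insert this in Lemma 5, and note that $n^{-1/3}\le\max\{|z|,1/(n|z|^2)\}$:
$$\frac{\nu^\top J^{-1}\nu}{\tau}\,|z|=\frac{sK_s}{n|z|^2}+o\Big(|z|+\frac1{n|z|^2}\Big).\tag{10}$$
This is impossible for $s=-1$. For $s=1$ we have $A=kB\Sigma^{-1}$ and $B\bar\beta=0$, so $J=J_0/k$. Then (10) gives $n|z|^3\to k^3c_*^3$, that is,
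$$n^{1/3}z\to c_*\Sigma\bar\mu.$$
Since $\Delta=O_{\mathbb P}(n^{-1/2})$, Lemma 1 yields $n^{1/3}\hat\beta_n\to2c_*\bar\mu$ in probability.

Let $\mu_n=T_n(z)/|T_n(z)|$, which tends to $\bar\mu$. Both $|g_n|$ and $r^{-2}$ are $O(n^{-1/3})$. So Lemma 5 and Lemma 1(3) give $|\mu_n-\bar\mu|=O(n^{-1/3})$. By the last part of Lemma 1,
$$\hat\mu_n-\mu_n=(kP\Sigma^{-1}+o(1))\frac{\Delta}{|z|}+O\Big(\frac{|\Delta|^2}{|z|^2}\Big)\quad\text{on }\mathcal F.\tag{11}$$
Lindeberg's theorem gives $\sqrt n\Delta\Rightarrow\mathcal N(0,\Sigma)$, and the stated limit law follows.

The bound $|\hat\mu_n-\mu_n|\le C|\Delta|/|z|$ holds both on and off $\mathcal F$. So $n^{1/3}|\hat\mu_n-\bar\mu|^2$ is uniformly integrable by (5). By (2), for unit $\theta$,
$$\mathrm{Reg}(\theta)=\tfrac12|\bar\beta|(\theta-\bar\mu)^\top B(\theta-\bar\mu)+O(|\theta-\bar\mu|^3).$$
Together with (3), this gives the limit of the expected regret. ∎

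## Appendix D. Proof of Theorem 3

Write $\eta=\eta_n$ and $m=\eta+n^{-1/3}$. Now $a_i=\tau\eta\,\mathrm{ch}(x_i)+(1-\eta)a_i'$, where $a_i'$ obeys (1). Since $\eta\to0$, the proofs of Lemmas 1, 2, 3 and 5 are unchanged. Applying the proof of Lemma 4 to the $a_i'$ gives
$$z=\tau\eta z_0+\tau Jg_n+o(|g_n|+m).\tag{12}$$
So (10) becomes
$$\tau^{-1}(\nu^\top J^{-1}\nu)|z|=s\big(\eta\,\nu^\top J^{-1}z_0+K_sr^{-2}\big)+o(|z|+\eta+r^{-2}).$$

Decompose $X=X'+(\bar\mu^\top X)\Sigma\bar\mu/(\bar\mu^\top\Sigma\bar\mu)$. Then $AX=AX'$. By ellipticity, $\bar\mu^\top X$ is symmetric given $X'$. Thus $J\bar\mu$ is a positive multiple of $\nu$, and $\nu^\top J^{-1}z_0$ is a positive multiple of $\mathbb E[\mathrm{ch}(X)\bar\mu^\top X]>0$. It follows that $s=1$ and $|z|\asymp\eta+1/(n|z|^2)$. Hence
$$|z|\asymp m,\qquad r^{-2}\asymp\min\{n^{-1/3},1/(n\eta^2)\}.$$

By (11) and (5), both $\mathbb E|\hat\mu_n-\mu_n|^2$ and $\mathrm{tr}\,\mathrm{Cov}(\hat\mu_n)$ have order $r^{-2}$. Therefore
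$$\mathbb E|\hat\mu_n-\bar\mu|^2\asymp|\mu_n-\bar\mu|^2+r^{-2}\asymp|g_n|^2+r^{-2},$$
where the last step uses Lemma 5 and Lemma 1(3).

Equation (12) gives $|g_n|=O(m)$. If $z_0\notin L_0$, projecting (12) onto $L_0^\perp$ also gives $|g_n|\ge c\eta-o(m)$. Finally, $n^{-2/3}=o(\eta^2+r^{-2})$, because $m^2+1/(nm^2)\ge2n^{-1/2}$. Both bounds follow. ∎

## Appendix E. Proof of Theorem 4

Let $Q(\theta)=W(\theta)-W(-\bar\mu)$ and $\bar Q=Q(\bar\mu)$. On the sphere, (2) and (3) give $|\nabla W|^2\asymp Q\cdot\mathrm{Reg}$. Fix the current unit vector $\theta$ and step $\gamma$, and use primes for values after the update. The points $\theta+t\xi$ have norm at least one, so Taylor bounds along this line are uniform.

**Drift.** Put $D=M(\theta+\gamma\xi)-M(\theta-\gamma\xi)$. As in Proposition 2,
$$\mathbb E[Q'\mid X]=\tfrac12\big[Q(\theta+\gamma\xi)+Q(\theta-\gamma\xi)\big]+\tfrac\tau2\,q(D)(\bar\beta^\top D)^2,$$
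with the last term read as $0$ if $D=0$. Here $|D|\le C\gamma|\xi|$ and $\bar\beta^\top D=2\gamma\xi^\top\nabla W+O(\gamma^3|\xi|^3)$. Compactness and $\Sigma\succ0$ give $\mathbb E[(\xi^\top v)^2/|\xi|;\xi\ne0]\ge c|v|^2$ for all $v\perp\theta$. Hence
$$\mathbb E[Q'-Q]\ge c\gamma\,Q\cdot\mathrm{Reg}+\tfrac{\gamma^2}2\,\mathbb E[\xi^\top\nabla^2W\xi]-C\gamma^3.\tag{13}$$
By (2), there is $q_0\in(0,\bar Q/2)$ such that the middle term is at least $c\gamma^2$ whenever $Q\le q_0$.

**Potential.** For $K\ge1$ and $\gamma\le1/K$, put
$$U=Q+K\gamma,\qquad V_\gamma=\frac{\mathrm{Reg}}U=\frac{\bar Q+K\gamma}{U}-1.$$
The denominator penalizes time spent near the wrong critical point $-\bar\mu$.

Since $|\nabla Q|\le C\sqrt Q$ along the update line, $|\sqrt{Q'}-\sqrt Q|\le C\gamma|X|$. Consequently $U\le C(1+|X|^2)U'$, and
$$\mathbb E\frac{(Q'-Q)^2}{U'}\le C\gamma^2\,\frac{Q+\gamma^2}{U}\le C\min\Big\{\gamma^2,\frac{\gamma(Q+\gamma)}K\Big\},\tag{14}$$
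with $C$ independent of $K$. We also have the identity
$$\frac1{U'}-\frac1U=\frac1{U^2}\Big[\frac{(Q'-Q)^2}{U'}-(Q'-Q)\Big].$$

If $Q\le q_0$ and $\gamma$ is small, the right side of (13) is at least $c\gamma(Q+\gamma)$. Fix $K$ so large that (14) is at most half of this. Then $\mathbb E[1/U']\le(1-c\gamma/(2K))/U$.

If $Q>q_0$, then $U\asymp1$, and $\mathbb E[1/U']-1/U\le-c\gamma\,\mathrm{Reg}+C\gamma^2$.

In both cases, for some $c_1>0$ and all small $\gamma$,
$$\mathbb EV_\gamma'\le(1-c_1\gamma)V_\gamma+C\gamma^2.$$

**Recursion.** Let $p_t=\mathbb EV_{\gamma_t}(\theta_t)$. Take $b\ge3/c_1$ and $t_0$ large. Since $V_{\gamma_{t+1}}\le(1+\frac1{t+t_0})V_{\gamma_t}$ pointwise,
$$p_{t+1}\le\Big(1-\frac2{t+t_0}\Big)p_t+\frac C{(t+t_0)^2}.$$
Also $p_0\le\bar Q/(K\gamma_0)$ for every $\theta_0$. Induction gives $p_t\le C/(t+t_0)$. Finally, $\alpha(\theta_t,\bar\mu)^2\le C\,\mathrm{Reg}(\theta_t)\le CV_{\gamma_t}(\theta_t)$. ∎
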